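\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\setlist{nosep}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spr}{spr}

\title{Computing the Univariate Wasserstein Independence Statistic Exactly:\\ Almost-Linear Time for Ranks and $n^{3/2+o(1)}$ Time for Raw Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein independence statistic of $n$ paired observations is the optimal transport (OT) cost between their empirical joint distribution and the product of its marginals.
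The product has $n^2$ atoms, and known exact algorithms take at least quadratic time even when both variables are scalar.
We show that for scalar variables these atoms need not be listed.
If the observations are replaced by their ranks, a deterministic algorithm computes the statistic {\it exactly} in $n^{1+o(1)}$ time.
For arbitrary integer observations of $n^{o(1)}$ bits, it takes $n^{3/2+o(1)}$ time.
A reduction accounts for the difference: an $\cO(n^{3/2-\epsilon})$ algorithm for raw data would detect a negative triangle in a weighted graph on $q$ vertices in $\cO(q^{3-2\epsilon})$ time.
More generally, the algorithm solves OT from a planar grid to $n$ points under the $l_1$ metric.
It alternates between replacing the current plan by a few weighted points and re-solving smaller problems on rectangles fitted to the optimal flow of those points.
\end{abstract}

\section{Introduction}\label{intro}
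Optimal transport (OT) gives a direct way to measure the dependence between two random variables $Y\sim\nu_1$ and $Z\sim\nu_2$.
For measures $\alpha,\beta$ of equal total mass on a space with metric $d$, the $1$-Wasserstein distance is
\[W(\alpha,\beta)=\inf\Big\{\int d(p,s)\dd X(p,s):~X\text{ has marginals }\alpha\text{ and }\beta\Big\}.\]
If $\pi$ is the law of $(Y,Z)$, then $W(\pi,\nu_1\otimes\nu_2)$ vanishes precisely under independence.
Given a sample $(y_1,z_1),\dots,(y_n,z_n)$, one therefore rejects independence for large values of the empirical version $T_n=W(\widehat\pi,\widehat\nu_1\otimes\widehat\nu_2)$.

\citet{xie} raised the problem of computing $T_n$ and solved it in $\cO(n^5)$ time.
Modern flow algorithms lower this to about $n^2$ when $Y$ and $Z$ are scalar, but they can go no further, because $\widehat\nu_1\otimes\widehat\nu_2$ has $n^2$ atoms.
The input has only $2n$ numbers, and competing statistics such as the distance covariance take $\cO(n\log n)$ time.
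This leads to the question of the present paper:
\begin{center}\textit{Can $T_n$ be computed exactly in less time than it takes to write down the product distribution?}\end{center}

For scalar variables, the metrics $\Vert y-y'\Vert_p+\Vert z-z'\Vert_p$ used by \citet{xie} all equal the $l_1$ metric of the plane, which we denote by $d$ from now on. Thus
\begin{equation}\label{stat}
n^2T_n=\min\Big\{\sum_{i,j,k=1}^n\big(|y_i-y_k|+|z_j-z_k|\big)X_{ijk}~\Big|~X\geq0,~\sum_kX_{ijk}=1,~\sum_{i,j}X_{ijk}=n\Big\}.
\end{equation}
We treat (\ref{stat}) as a case of the following {\it grid transport problem}.
Given integers $y_1\leq\dots\leq y_a$ and $z_1\leq\dots\leq z_b$, points $s_1,\dots,s_n\in\mathbb Z^2$, and nonnegative integers $m_k$ with sum $m=ab$, compute
\begin{equation}\label{grid}
W(\mu,\nu),\qquad \mu=\sum_{i=1}^a\sum_{j=1}^b\delta_{(y_i,z_j)},\qquad \nu=\sum_{k=1}^nm_k\delta_{s_k}.
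\end{equation}
The points $(y_i,z_j)$ are the {\it sources} and the points $s_k$ are the {\it terminals}.
The grid is {\it regular} if $y_i=i$ and $z_j=j$, and it is then specified by $a$ and $b$ alone.

We solve problem (\ref{grid}) exactly in time $n^{1+o(1)}$ on a regular grid and $(a+b+n+\sqrt{mn})^{1+o(1)}$ on any grid.
In problem (\ref{stat}) we have $a=b=n$, and the grid is regular when the data are ranks.
The statistic therefore costs $n^{1+o(1)}$ time for ranks and $n^{3/2+o(1)}$ time for raw data.

\subsection{Related work}
\subsubsection{Exact algorithms}
Problem (\ref{grid}) is a semi-assignment problem.
The algorithms of \citet{kennington} and \citet{xie} solve it in $\cO(m^2n)$ time, and those of \citet{tokuyama} are faster when $m\gg n$.
They accept arbitrary real costs and read all $mn$ of them.
For integer costs, minimum-cost flow takes almost-linear time \citep{chen,brand}, and recently near-linear expected time \citep{wice}.
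This gives $n^{3+o(1)}$ time for the statistic under any integer metric.
Under the $l_1$ metric it suffices to compute a flow in the grid graph \citep{ling}.
These algorithms, or the planar algorithm of \citet{dong}, then solve (\ref{stat}) in $n^2$ time up to lower-order factors.
To our knowledge, this is the best earlier bound, both for raw data and for ranks.

\subsubsection{Approximation algorithms}
Algorithms for semi-discrete OT access the larger measure through an oracle.
\citet{agarwal} obtain relative error $\epsilon$ in time near-linear in $n$ and polynomial in $1/\epsilon$.
They also obtain additive error $\epsilon$ in time polynomial in $n$ and logarithmic in $1/\epsilon$.
Neither bound gives subquadratic time at the precision needed to determine (\ref{stat}).

\subsubsection{Independence criteria}
The quantity $T_n$ is the empirical earth mover's covariance of \citet{mori}.
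Related measures are studied by \citet{nies}, \citet{mordant} and \citet{wiesel}, and are surveyed by \citet{catalano}.
For scalar data, $\cO(n\log n)$ algorithms are known for the distance covariance \citep{huo} and for the rank statistics of Hoeffding and of Bergsma and Dassios \citep[see][]{evenzohar}.
Those statistics are explicit sums, whereas $T_n$ is the value of a linear program.

\subsubsection{Earlier techniques}
We use several existing ideas.
The sparse network for $l_1$ distances in Proposition \ref{explicit} goes back to \citet{clarkson}.
The improvement of a solution through a flow problem that approximates its residual problem is in the spirit of \citet{axiotis}.
The proof of Proposition \ref{split} uses the greedy rule for up-right matching \citep{karp} and the free cuts of binary space partitions \citep{paterson}.

\subsection{Our contributions}
We give the first subquadratic exact algorithm that we know of for the univariate Wasserstein independence statistic (Theorem \ref{main}).
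For ranks its running time is optimal up to a factor $n^{o(1)}$.
For raw data we show that any improvement of the exponent $3/2$ carries over to triangle problems (Theorem \ref{lower}).

The algorithm rests on two structural facts.
First, a rectangle of grid points, or a triangle in a regular grid, can be represented by $\cO(\log^2m)$ weighted points for the purpose of improving a plan.
Second, an optimal $l_1$ plan with $k$ terminals can be rerouted, at no cost, so that it splits into $\cO(g\log g)$ rectangular problems with $\cO(k/g)$ terminals each.
The sides of these rectangles lie on lines that are fixed before the plan is known.

\subsection{Organization}
Section \ref{pre} fixes the notation.
Section \ref{alg} presents the algorithm and bounds its running time.
Section \ref{app} applies it to the independence test, and Section \ref{low} gives the lower bound.
Section \ref{discuss} lists limitations and open questions.
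The remaining proofs are in the Appendix.

\section{Preliminaries}\label{pre}
All measures in the algorithm have finite support, and $|\alpha|$ is the total mass of $\alpha$.
A point $p$ has abscissa $y(p)$ and ordinate $z(p)$.
We let $L\geq\log_2(4mn)$ bound the bit length of every input number.

\begin{definition}[Plan]
A plan from $\alpha$ to $\beta$ is a list of pairs $(p,s)$ with positive masses whose marginals are $\alpha$ and $\beta$.
\end{definition}
\begin{definition}[Between, gate]
A point $t$ is between $p$ and $s$ if $d(p,s)=d(p,t)+d(t,s)$, that is, if $t$ lies in the axis-parallel rectangle spanned by $p$ and $s$.
The gate of $s$ in an axis-parallel rectangle $B$ is the point of $B$ nearest to $s$. It is between $s$ and every point of $B$.
\end{definition}
\begin{definition}[Envelope]
For a finite set $S$, an $S$-envelope is a function $\psi(p)=\min_{s\in S}\{w_s+d(p,s)\}$ with real $w_s$.
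\end{definition}

We use the following standard facts.
The distance $W$ satisfies the triangle inequality, and $W(\sum_i\alpha_i,\sum_i\beta_i)\leq\sum_iW(\alpha_i,\beta_i)$.
Integer measures have an integer optimal plan.
By duality,
\begin{equation}\label{dual}
W(\alpha,\beta)=\max\Big\{\int\psi\dd(\alpha-\beta):~\psi\text{ is $1$-Lipschitz}\Big\},
\end{equation}
and a maximizer satisfies $\psi(p)-\psi(s)=d(p,s)$ on every pair of every optimal plan.
If $\beta$ is supported on $S$, some maximizer is an $S$-envelope, because the envelope with $w_s=\psi(s)$ is at least $\psi$ and equals $\psi$ on $S$.

The one deep result we need is that of \citet{brand}: in a graph with $E$ arcs, integer demands and capacities at most $U$, and integer costs at most $C$, an integer minimum-cost flow can be found deterministically in time $E^{1+o(1)}\log U\log C$.
It has the following known consequence.
\begin{proposition}\label{explicit}
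Let $\alpha,\beta$ be integer measures on $\mathbb Z^2$ of equal mass, with $N$ atoms in all and with numbers of $\cO(L)$ bits.
An optimal integer plan can be listed in time $N^{1+o(1)}L^{\cO(1)}$.
\end{proposition}

We normalize problem (\ref{grid}) in two ways.
First, we multiply all coordinates by $\Lambda=8m$ and then translate the sources by $(1,1)$.
The new optimal value is within $2m$ of $\Lambda$ times the old one, so the old value, an integer, is recovered by rounding.
Second, we multiply all masses by $\Gamma$, where
\[\Gamma=2(1+\lceil\log_2m\rceil)^2,\qquad\text{and we put}\qquad\gamma=\frac1{8\Gamma}.\]
From now on $\mu$ is the normalized measure, which gives mass $\Gamma$ to each index pair $(i,j)$.
If the grid is not regular, we also store the prefix sums of $(y_i)$ and $(z_j)$.

\begin{definition}[Port, box, instance]
A port is a point of $\Lambda\mathbb Z^2$.
A box is a closed axis-parallel rectangle of positive area whose corners are ports.
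An instance $(B,S,\nu)$ consists of a box $B$ with $\mu(B)>0$, a finite set $S\subset B$ of ports, called its terminals, and a nonnegative integer measure $\nu$ on $S$ with $|\nu|=\mu(B)$.
It asks for $W(\mu|_B,\nu)$.
It is a corner instance if every terminal is a corner of $B$.
If $|S|=k$ and $B$ contains $m_B$ index pairs, the size of the instance is
\[\sigma=k\quad\text{on a regular grid},\qquad\sigma=k+\sqrt{km_B}\quad\text{otherwise}.\]
\end{definition}
The normalized problem is an instance for any sufficiently large box.
No source shares a coordinate with a port, so no source lies on the boundary of a box.

\section{Recursive refinement algorithm}\label{alg}
The algorithm keeps a plan with a short description.
It replaces the sources by a few weighted points, called anchors, and solves the OT problem of the anchors.
The solution indicates a better plan, but one with a longer description, and repeating this step would soon produce $m$ pieces.
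We therefore use the solution only to split the instance into smaller ones, which are solved from scratch.
Their solutions form a better plan whose length does not depend on the earlier rounds.

\subsection{Compressed plans}
\begin{definition}[Piece]
A piece $(\xi,c)$ consists of a port $c$, called its depot, and a measure $\xi$ on sources that lie in one quadrant at $c$.
Reflect the axes so that this is the northeast quadrant.
Then $\xi$ must either be a positive integer mass at one source, or give mass $\Gamma$ to each index pair in a translate of one of the following sets:
\begin{itemize}
\item a block $\{0,\dots,N_1\}\times\{0,\dots,N_2\}$;
\item a triangle $\{(i,j):i,j\geq0,~i+j\leq N\}$;
\item a diagonal $\{(i,j):i,j\geq0,~i+j=N\}$.
\end{itemize}
Triangles and diagonals are called slanted, and are allowed only on a regular grid.
A piece avoids a set $S$ if it is not slanted or if the bounding rectangle of its support contains no point of $S$.
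\end{definition}

On a regular grid, a nonempty set of the form
\begin{equation}\label{pent}
\{(i,j):~0\leq i\leq N_1,~0\leq j\leq N_2,~i+j\leq N\}
\end{equation}
is a disjoint union of a triangle and at most two blocks.
Indeed, after tightening redundant bounds we have $N_1,N_2\leq N\leq N_1+N_2$, and the blocks are $\{i<N-N_2\}$ and $\{i\geq N-N_2,~j<N-N_1\}$.
Hence the restriction of any piece to a box is a sum of at most three pieces with the same depot.

\begin{definition}[Compressed plan]
A compressed plan for $(B,S,\nu)$ is a list $\cP$ of pieces $(\xi_j,c_j)$ that avoid $S$ and satisfy $\sum_j\xi_j=\mu|_B$. Its value is
\[\val(\cP,\nu)=\sum_j\int d(p,c_j)\dd\xi_j(p)+W\Big(\sum_j|\xi_j|\delta_{c_j},\,\nu\Big).\]
\end{definition}
Each piece is collected at its depot and shipped optimally from there.
The value is an integer and is at least $W(\mu|_B,\nu)$. We call $\cP$ {\it optimal} if equality holds.
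Each integral takes $\cO(1)$ arithmetic operations, by prefix sums or a closed formula, and the last term is given by Proposition \ref{explicit}.
The recursion ends at corner instances.

\begin{proposition}\label{corner}
A corner instance of size $\sigma$ has an optimal compressed plan with $\cO(\sigma)$ pieces, and one can be found in time $\sigma L^{\cO(1)}$.
\end{proposition}

\subsection{Anchors}
For a piece $(\xi,c)$ and a $1$-Lipschitz function $\psi$, the {\it slack} at $p$ is
\[h(p)=d(p,c)+\psi(c)-\psi(p)\geq0.\]
The anchors of a piece retain a fixed fraction of its total slack, simultaneously for all relevant $\psi$.
\begin{proposition}\label{anchor}
For every piece $(\xi,c)$ one can compute, in time $L^{\cO(1)}$, an integer measure $\widetilde\xi$ with $|\widetilde\xi|=|\xi|$, supported on at most $\Gamma+1$ sources in the bounding rectangle of $\xi$, with the following property.
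If the piece avoids $S$ and $\psi$ is an $S$-envelope, then
\[\gamma\int h\dd\xi\leq\int h\dd\widetilde\xi\leq\int h\dd\xi.\]
\end{proposition}

\subsection{Splitting an instance}
Fix an integer $g\geq34^2$.
\begin{definition}[Coarse grid]
Let $(B,S,\nu)$ have $k$ terminals, and put $\tau=\lceil k/g\rceil$.
Draw a vertical line through every $\tau$th terminal in the order of abscissas, and a horizontal line through every $\tau$th terminal in the order of ordinates.
The vertical lines divide $B$ into columns, the horizontal lines divide it into bands, and together they divide it into cells.
\end{definition}
There are at most $g+1$ columns and $g+1$ bands.
Fewer than $\tau$ terminals have their abscissa strictly inside a given column, or their ordinate strictly inside a given band.
Taking the cells themselves as subproblems could require about $gk$ terminals in total.
The next proposition lowers this to $\cO(k\log g)$.

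\begin{proposition}\label{split}
Let $(B,S,\nu)$ have $k$ terminals, and let $\widetilde\mu$ be an integer measure on $N$ sources in $B$ with $|\widetilde\mu|=|\nu|$.
In time $(N+k)^{1+o(1)}(gL)^{\cO(1)}$ one can partition $B$ into boxes $B_1,\dots,B_r$, each a union of cells, and find sets $S_i\subset B_i$ of ports and integer measures $\nu_i$ on $S_i$ with $|\nu_i|=\widetilde\mu(B_i)$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\sum_iW(\widetilde\mu|_{B_i},\nu_i)+W(\sum_i\nu_i,\nu)\leq W(\widetilde\mu,\nu)$;
\item $S_i$ and $S$ have the same points in the interior of $B_i$;
\item if $k>g$, then $r=\cO(g\log g)$ and $|S_i|\leq34k/g$;
\item if $k\leq g$, then $r\leq(g+1)^2$ and $S_i$ consists of the corners of $B_i$.
\end{enumerate}
\end{proposition}

\subsection{Our algorithm}
Algorithm \ref{solve} combines these steps.
The cut in line \ref{cutline} keeps every anchor in the cell of its piece.
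Therefore $\widetilde\mu(B_i)=\mu(B_i)$, and each recursive call is made on an instance.

\begin{algorithm}[h]
\caption{$\textsc{Solve}(B,S,\nu)$}\label{solve}
\lIf{$(B,S,\nu)$ is a corner instance}{\Return the plan of Proposition \ref{corner}}
Let $\cP$ consist of the single block $\mu|_B$, with the southwest corner of $B$ as its depot\;
\For{$\lceil\gamma^{-1}\ln(4\mu(B)\diam B)\rceil$ rounds}{
Cut the pieces of $\cP$ along the coarse grid, keeping their depots\label{cutline}\;
Form $\widetilde\mu=\sum_j\widetilde\xi_j$ by Proposition \ref{anchor}\;
Compute $(B_i,S_i,\nu_i)$, $i=1,\dots,r$, from $\widetilde\mu$ by Proposition \ref{split}\;
Replace $\cP$ by the union of the plans $\textsc{Solve}(B_i,S_i,\nu_i)$ over all $i$ with $\mu(B_i)>0$\;
}
\Return $\cP$\;
\end{algorithm}

\begin{theorem}[Contraction]\label{contract}
Each round of Algorithm \ref{solve} produces a compressed plan and multiplies $\val(\cP,\nu)-W(\mu|_B,\nu)$ by at most $1-\gamma$.
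The returned plan is optimal.
\end{theorem}

\subsection{Computational complexity}
Assume $L=n^{o(1)}$, and choose $g$ with $\log g=\Theta(\sqrt{\log n\log L})$, so that $g=n^{o(1)}$.
Every call makes at most $R=\cO(L^3)$ rounds.
While $k>g$, each level divides the number of terminals by at least $g/34\geq\sqrt g$.
Once $k\leq g$, the next level consists of corner instances.
The depth of the recursion is therefore $D=\cO(\sqrt{\log n/\log L})$.

Consider one round of a call of size $\sigma$, and suppose that $\sum_i|S_i|\leq\lambda k$ with $\lambda\geq1$.
The boxes $B_i$ partition the index pairs of $B$, so the Cauchy--Schwarz inequality gives
\[\sum_i\sqrt{|S_i|m_{B_i}}\leq\sqrt{\lambda km_B}.\]
Hence, on either kind of grid, the sizes of the subinstances sum to at most $\lambda\sigma$.
By Proposition \ref{split} we may take $\lambda=c_0\log g$, for a constant $c_0$, when $k>g$.
We may take $\lambda=4(g+1)^2$ when $k\leq g$, and such a split occurs at most once on each branch. Put
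\[\kappa=4(g+1)^2(c_0R\log g)^D=g^2L^{\cO(D)}=n^{o(1)}.\]
If the original instance has size $\sigma_0$, the sizes of all calls at any one depth sum to at most $\kappa\sigma_0$.

The plan held by a call is either a single block or the union of the plans returned in one round.
By Proposition \ref{corner} and the same estimate, it has $\cO(\kappa\sigma)$ pieces.
A round thus creates $\cO(g^2\Gamma\kappa\sigma)$ anchors.
Apart from its recursive calls, it takes time $(\kappa\sigma)^{1+o(1)}(gL)^{\cO(1)}$.
Summing over all rounds and calls gives $(n^{o(1)}\sigma_0)^{1+o(1)}$, which also covers the evaluation of the final plan.
Since $\sigma_0\leq n$ on a regular grid and $\sigma_0\leq n+\sqrt{mn}$ in general, we have proved the following.

\begin{theorem}\label{complexity}
Suppose that the input numbers have $n^{o(1)}$ bits.
The exact value of problem (\ref{grid}) can be computed deterministically in time $n^{1+o(1)}$ if the grid is regular, and in time $(a+b+n+\sqrt{mn})^{1+o(1)}$ for every grid.
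\end{theorem}

A regular grid may be very fine.
Taking $a=b=2^t$ with $t=\cO(\log(n/\epsilon))$ and rounding the terminals and their masses, we obtain the $l_1$ transport cost from the uniform distribution on the unit square to $n$ weighted points of the square, within additive error $\epsilon$.
The time is $n^{1+o(1)}$ whenever $\log(1/\epsilon)=n^{o(1)}$.

\section{Application to the independence test}\label{app}
After the two marginal samples are sorted, problem (\ref{stat}) is problem (\ref{grid}) with $a=b=n$, with the observations as terminals, and with $m_k=n$.
Let $T_n^{\mathrm{rank}}$ be the statistic obtained by replacing each marginal sample by its ranks $1,\dots,n$, with any ties broken beforehand.
Its grid is regular, so Theorem \ref{complexity} gives our main result.

\begin{theorem}\label{main}
For $n$ pairs of scalar observations, deterministic algorithms compute
\begin{enumerate}[label=(\roman*)]
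\item the rank statistic $T_n^{\mathrm{rank}}$ exactly in time $n^{1+o(1)}$;
\item the statistic $T_n$ exactly in time $n^{3/2+o(1)}$, if the observations are integers of $n^{o(1)}$ bits.
\end{enumerate}
\end{theorem}

Both bounds hold for every input, and (ii) covers fixed-point data by rescaling.

The rank statistic is a natural choice when the marginals are continuous.
The empirical copula then converges weakly, so $T_n^{\mathrm{rank}}/n$ tends almost surely to the Wasserstein distance between the copula of $(Y,Z)$ and the uniform distribution on the unit square.
This limit is positive under every form of dependence.
Under independence the ranks form a uniformly random permutation, so the null distribution does not depend on the marginals.
A Monte Carlo $p$-value based on $K$ random permutations costs $Kn^{1+o(1)}$ time.

\section{A lower bound for raw data}\label{low}
In the {\it negative triangle problem}, one is given $q\times q$ matrices $A,A',C$ with entries in $\{0,\dots,M\}$, where $1\leq M\leq q^{\cO(1)}$.
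The question is whether $A_{Ik}+A'_{kJ}<C_{IJ}$ for some $I,J,k$.
Up to a shift of the weights, this asks whether a weighted graph has a triangle of negative weight. It includes triangle detection in unweighted graphs.

\begin{theorem}\label{lower}
The negative triangle problem reduces, in $\cO(q^2\log q)$ arithmetic operations, to one exact computation of $T_n$ for $n=128q^2$ pairs of integers of $\cO(\log n)$ bits.
In particular, for $0<\epsilon<1/2$, an $\cO(n^{3/2-\epsilon})$ algorithm for $T_n$ solves it in time $\cO(q^{3-2\epsilon})$.
\end{theorem}

An almost-linear algorithm for raw data would thus detect triangles in $q^{2+o(1)}$ time.
By the reductions of \citet{vww}, it would also compute all-pairs shortest paths in $q^{8/3+o(1)}$ time.
By the same work, a combinatorial algorithm for $T_n$ with any exponent below $3/2$ would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication, which is conjectured not to exist.

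Algebraic methods have recently brought all-pairs shortest paths slightly below cubic time, starting with the $\cO(q^{2.9995})$ bound of \citet{alman}.
Theorem \ref{lower} leaves room for a corresponding gain in the exponent $3/2$.
Our algorithm uses no fast matrix multiplication.

\section{Discussion}\label{discuss}
For scalar variables, the $n^2$ atoms of the product distribution do not force quadratic running time.
The rank statistic has the same time exponent as the classical rank statistics, and the raw statistic has exponent at most $3/2$, with a conditional lower bound.

The results are asymptotic.
The factor $n^{o(1)}$ is large, and we have not implemented the algorithm.
It is open whether ranks admit time $n\log^{\cO(1)}n$.
Unlike the algorithm of \citet{xie}, ours is not strongly polynomial on raw data, and it relies on both variables being scalar.

Some restriction on the dimension appears necessary.
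Suppose that $Z$ takes two distant values equally often, with conditional empirical distributions $\alpha$ and $\beta$ for $Y$. Then $T_n=W(\alpha,\beta)/2$.
For Euclidean data of high dimension, this quantity has no truly subquadratic exact algorithm under the Orthogonal Vectors Conjecture \citep{rohatgi}.
The first case left open is $Y\in\mathbb R^2$, $Z\in\mathbb R$.

\appendix
\section{Appendix}
\subsection{Proof of Proposition \ref{explicit}}
\begin{proof}
Draw the vertical line through an atom of median abscissa, and project all atoms onto it.
Join consecutive projections by arcs in both directions.
Add an arc from each atom of $\alpha$ to its projection, and an arc to each atom of $\beta$ from its projection.
Recurse on the atoms strictly to the left of the line, and on those strictly to the right.
Give every arc capacity $|\alpha|$ and its $l_1$ length as cost.

The network has $\cO(N\log N)$ arcs.
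Any two atoms are projected onto a common line that lies weakly between them.
So the network distance from an atom of $\alpha$ to an atom of $\beta$ equals $d$, and a minimum-cost flow has cost $W(\alpha,\beta)$.
Compute an integer one.
On each line, match the entering mass to the leaving mass in order of ordinate.
This matching is optimal on the line, so the resulting plan costs no more than the flow. It has $\cO(N\log N)$ pairs.
\end{proof}

\subsection{Proof of Proposition \ref{corner}}
\begin{proof}
Add any missing corners to $S$ with mass zero. For $w\in\mathbb R^S$, put
\[\Phi(w)=\int_B\min_{c\in S}\{w_c+d(p,c)\}\dd\mu(p)-\sum_{c\in S}\nu(c)w_c.\]
By duality, $\max\Phi=W(\mu|_B,\nu)$.
By (\ref{dual}), the maximum is attained with one chosen coordinate equal to $0$ and the other three in $[-\diam B,\diam B]$.

\emph{Evaluating $\Phi$.}
Fix $w$, and group the points of $B$ by the set of corners that attain the minimum. Call these groups faces.
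On $B$, the four functions $d(\cdot,c)$ are affine with gradients $(\pm1,\pm1)$.
So the faces are convex, and they have the following shapes.
\begin{itemize}
\item The face of the southwest corner alone is $B\cap\{y<t_1,~z<t_2,~y+z<t_3\}$ for some $t_1,t_2,t_3$. The other corners are symmetric.
\item The face of two adjacent corners is a horizontal or vertical segment.
\item The face of two opposite corners is a segment on which the distance to each of them is constant.
\item A face of three or more corners has at most one point.
\end{itemize}
On a regular grid, it follows from (\ref{pent}) that the sources of a face form $\cO(1)$ pieces, with any minimizing corner as the depot.
On a general grid, let $B$ contain $a'\times b'$ index pairs, say with $a'\leq b'$, so that $a'\leq\sqrt{m_B}\leq\sigma$.
For each of the $a'$ values of $i$, a face contains an interval of indices $j$, which binary search finds.
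The face is then a union of at most $\sigma$ blocks of width one.
In both cases $\Phi(w)$ is evaluated at an integer point in time $\sigma L^{\cO(1)}$.

\emph{Maximizing $\Phi$.}
This is a linear program with constraints $\phi_p-w_c\leq d(p,c)$ and bounds on $w$, and its matrix is totally unimodular.
So if some coordinates of $w$ are fixed at integers, the maximum over the others is attained at integers.
Partial maxima of a concave function are concave.
Three nested binary searches over the integers therefore find a maximizer $w$ with $\cO(L^3)$ evaluations.

\emph{Recovering a plan.}
By complementary slackness, a plan is optimal exactly when it sends each face of $w$ to its minimizing corners.
A feasible integer flow problem of constant size determines how much of each face goes to each corner.
Distribute the mass of each shared face in the lexicographic order of its index pairs.
A shared face consists of diagonals or of blocks that are one index wide.
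Each change of corner splits at most one such piece into two shorter ones and integer masses at a single source.
We obtain $\cO(\sigma)$ pieces, whose depots receive exactly $\nu$.
Their bounding rectangles lie in the interior of $B$, so they avoid $S$.
\end{proof}

\subsection{Proof of Proposition \ref{anchor}}
\begin{proof}
For a mass at one source, take $\widetilde\xi=\xi$.
Otherwise reflect the axes so that the piece lies northeast of $c$, and let $P$ be its set of index pairs.

\emph{Step 1: the shape of the slack.}
Since $\psi$ is $1$-Lipschitz, $h$ is nondecreasing in both coordinates northeast of $c$.
Suppose that the piece is slanted, and move along a segment $y+z=\text{const}$ inside its bounding rectangle.
Then $d(\cdot,c)$ is constant.
Each $s\in S$ lies outside the rectangle, so one of $|y-y(s)|$ and $|z-z(s)|$ has constant slope $\pm1$, while the other is $1$-Lipschitz.
Hence $d(\cdot,s)$ is monotone on the segment, and $h$ is a maximum of monotone functions there.
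It is therefore {\it quasiconvex} on the segment, meaning that its sublevel sets are intervals.

\emph{Step 2: anchors and weights.}
Let $\cD=\{2^t-1:t\geq0\}=\{0,1,3,7,\dots\}$.
We choose anchors $v\in P$ with integer weights $\omega(v)$ such that
\begin{equation}\label{twoside}
\max_v\omega(v)f(v)\leq\sum_{p\in P}f(p)\leq8\sum_v\omega(v)f(v)
\end{equation}
for every $f\geq0$ that is nondecreasing in both coordinates and, if $P$ is slanted, quasiconvex on each line $i+j=\text{const}$.

For a block, number the index pairs $(i,j)$ backward, starting from $(0,0)$ at the northeast corner.
The anchors are the pairs with $i,j\in\cD$, and $\omega=(i+1)(j+1)$.
The $\omega$ pairs in $[0,i]\times[0,j]$ have value at least $f(i,j)$, which gives the first inequality.
The sets $[i,2i]\times[j,2j]$ cover the block, and each has at most $\omega$ pairs, all of value at most $f(i,j)$. This gives the second.

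For a diagonal $i+j=N$, the anchors are the points with $\min(i,j)\in\cD$, and $\omega=\min(i,j)+1$.
By quasiconvexity, $f\geq f(v)$ on the whole of one side of an anchor $v$.
That side, including $v$, has at least $\omega(v)$ points, which gives the first inequality.
For the second, a nonempty set $\{f>t\}$ is the union of an initial and a final interval of the diagonal.
By symmetry let $0\leq i<\ell$ be the longer of the two, and take the largest $i\in\cD$ with $i\leq(\ell-1)/2$.
Then $i\leq N/2$, so $(i,N-i)$ is an anchor in $\{f>t\}$.
Since $2i+1>(\ell-1)/2$, its weight satisfies $i+1>\ell/4\geq|\{f>t\}|/8$.
Integrating over $t\geq0$ gives the inequality.

For a triangle, let $e=N-i-j$ be the depth of $(i,j)$.
The anchors are the points with $e\in\cD$ and $\min(i,j)\in\cD$, and $\omega=(e+1)(\min(i,j)+1)$.
As above, at least $\min(i,j)+1$ points at the depth of an anchor $v$ have value at least $f(v)$.
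Shifting them to the right by $0,1,\dots,e$ steps gives at least $\omega(v)$ such points of $P$.
For the second inequality, let $F_e$ be the sum of $f$ at depth $e$.
A shift to the right shows that $F_{e+1}\leq F_e$.
Hence $\sum_eF_e\leq\sum_{e\in\cD}(e+1)F_e$, and we apply the bound for a diagonal to each $F_e$.

\emph{Step 3: the measure.}
In each case there are at most $\Gamma$ anchors, and $\int f\dd\xi=\Gamma\sum_Pf$. So (\ref{twoside}) yields
\begin{equation}\label{scaled}
\gamma\int f\dd\xi\leq\sum_v\omega(v)f(v)\leq\int f\dd\xi.
\end{equation}
Taking $f=1$ shows that $\sum_v\omega(v)\leq|\xi|$.
The southwest corner $v_0$ of the bounding rectangle is a source, because the sources form a product set. Put
\[\widetilde\xi=\sum_v\omega(v)\delta_v+\Big(|\xi|-\sum_v\omega(v)\Big)\delta_{v_0}.\]
By Step 1, (\ref{scaled}) applies to $f=h-h(v_0)$. We have
\[\int h\dd\widetilde\xi=|\xi|h(v_0)+\sum_v\omega(v)f(v),\qquad\int h\dd\xi=|\xi|h(v_0)+\int f\dd\xi.\]
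Since $h(v_0)\geq0$, the proposition follows.
\end{proof}

\subsection{Proof of Proposition \ref{split}}
\begin{proof}
We construct an optimal integer plan from $\widetilde\mu$ to $\nu$, together with the boxes $B_i$ and the sets $S_i$, so that
\begin{equation}\label{through}
\text{for every pair $(v,s)$ of the plan with $v\in B_i$, some point of $S_i$ is between $v$ and $s$.}
\end{equation}
Route each pair through such a point, and let $\nu_i$ record the mass from $B_i$ routed through each point of $S_i$.
The cost does not change, which proves (a).

Start with the plan of Proposition \ref{explicit}.
If $k\leq g$, then $\tau=1$, and lines of the coarse grid pass through every terminal in both directions.
The gate of a terminal in a cell is then a corner of that cell.
So the cells and their corners satisfy (\ref{through}), (b) and (d).
Assume from now on that $k>g$.

\emph{Step 1: rearranging the plan.}
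The {\it type} of a pair $(v,s)$ is the quadrant at $s$ that contains $v$.
The rectangle spanned by the pair has positive area.
A maximizer $\psi$ of (\ref{dual}) equals $\psi(s)+d(\cdot,s)$ on this rectangle, so its gradient there determines the type. Hence
\begin{equation}\label{types}
\text{in any optimal plan, the rectangles of pairs of different types have disjoint interiors.}
\end{equation}

Consider the pairs of northeast type.
On them $d(v,s)=y(v)+z(v)-y(s)-z(s)$, so their total cost depends only on their two marginals.
We pair these marginals anew.
Process the terminals from right to left.
Each terminal takes its share from the unused mass northeast of it, lowest sources first.

This rule never gets stuck.
Suppose that the remaining marginals admit a pairing of northeast type, and let $s$ be the rightmost remaining terminal.
Suppose that this pairing gives $s$ a unit at $v'$, and gives another terminal $s'$ a unit at $v$ that the rule prefers for $s$.
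We may exchange the two units, because $y(v')>y(s)\geq y(s')$ and $z(v')\geq z(v)>z(s')$.
After such exchanges $s$ receives exactly what the rule prescribes, and induction applies.

Treat the other three types by the reflected rules.
The new plan is optimal and has $\cO(N+k)$ pairs. A sweep with a balanced search tree computes it.

\emph{Step 2: walls and beams.}
The horizontal lines through all terminals divide $B$ into {\it rows}. Each band has at most $\tau$ rows.
The {\it wall} of a terminal $t$ stands at abscissa $y(t)$.
It occupies the smallest interval of rows that contains the one or two rows adjacent to $t$ and the rows of all sources paired with $t$.
Its {\it special} rows are its lowest row, its highest row, and the rows adjacent to $t$.
The wall is {\it solid} in its other rows. We claim that
\begin{equation}\label{nocross}
\text{if $(v,s)$ is a pair, no wall strictly between $y(v)$ and $y(s)$ is solid in the row of $v$.}
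\end{equation}

Suppose that the wall of $t$ violates this. By symmetry, let $v$ be higher than $t$.
The highest row of the wall is above the row of $v$, so it contains a source $u$ paired with $t$, and $z(t)<z(v)<z(u)$.
Near the point $(y(t),z(v))$, the rectangle of $(u,t)$ contains a left or right half-disk, and the rectangle of $(v,s)$ contains an upper or lower half-disk.
By (\ref{types}) the two pairs have the same type, which by symmetry is northeast.
Then $y(s)<y(t)<y(v)$, so $t$ was processed before $s$.
It took mass from $u$ while leaving mass at the lower source $v$, which lies northeast of $t$.
This contradicts the rule and proves (\ref{nocross}).

For each terminal $t$ and each special row $\rho$ of its wall, define two {\it beams} in the row $\rho$.
The right beam is the open interval of abscissas from $y(t)$ to the nearest wall strictly to the right that is solid in $\rho$, or to the side of $B$ if there is none.
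The left beam is defined symmetrically.
There are at most $8k$ beams, and a sweep finds them.
No wall whose abscissa lies in a beam is solid in the row of that beam.

\emph{Step 3: the terminals of a box.}
Let $B'$ be any box that is a union of cells, and let $I$ be its open interval of abscissas.
A wall {\it meets} $B'$ if its abscissa is in $I$ and it shares a row with $B'$.
A beam {\it meets} $B'$ if it intersects $I$ and lies in a row of $B'$.
Let $S(B')$ consist of
\begin{itemize}
\item the corners of $B'$;
\item the gate in $B'$ of each terminal whose wall meets $B'$;
\item the four corners of $\rho\cap B'$, for each row $\rho$ containing a beam that meets $B'$.
\end{itemize}
These points are ports. Those in the interior of $B'$ are exactly the terminals in its interior, so (b) holds for $S(B')$.

To verify (\ref{through}), let $(v,s)$ be a pair with $v\in B'$, by symmetry of northeast type.
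If $y(s)\in I$, the wall of $s$ meets $B'$ in the row of $v$, and the gate of $s$ is the required point.

Otherwise $s$ is weakly to the left of $B'$.
Let $J$ be the interval of rows from the row just above $s$ to the row of $v$.
Consider the terminals $t$ with $y(s)\leq y(t)<y(v)$ that have a special row in $J$. The terminal $s$ is one of them.
Choose such a $t$ with the largest abscissa, and a special row $\rho\in J$ of its wall.
A wall with abscissa in $(y(t),y(v))$ has no special row in $J$.
If it were solid in $\rho$, it would be solid throughout $J$, contrary to (\ref{nocross}).
So the right beam of $t$ in $\rho$ contains $y(v)$.
If $\rho$ is a row of $B'$, the southwest corner of $\rho\cap B'$ belongs to $S(B')$ and is between $v$ and $s$.
If not, $\rho$ lies below $B'$, and the southwest corner of $B'$ is between $v$ and $s$.
In both cases a suitable point is found by binary search on the left side of $B'$.

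\emph{Step 4: the partition.}
Build a balanced binary tree over the columns.
Each node corresponds to an open interval $I$ of abscissas, and the depth is $\cO(\log g)$.
A beam {\it spans} $I$ if it contains $I$.
At an internal node, a row is {\it marked} if it has a beam that spans $I$.
At a leaf, a row is marked if it has a beam that intersects $I$.

Starting with $B$ at the root, process a box at a node as follows.
\begin{enumerate}
\item Scan its bands upward. Cut the box below a band whenever that band has a marked row and at least $\tau$ marked rows have been passed since the previous cut, or since the start. Each resulting {\it part} has fewer than $2\tau$ marked rows, and every part except the highest has at least $\tau$.
\item The {\it load} of a part is the number of walls that meet it, plus the number of beams that meet it without spanning $I$. A part is {\it final} if the node is a leaf or its load is at most $\tau$.
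\item Divide every other part vertically between the two children of the node, and process the two boxes there.
\end{enumerate}
The final parts are the boxes $B_i$, and $S_i=S(B_i)$.
A final part meets at most $\tau$ walls. At a leaf, this holds because fewer than $\tau$ terminals have their abscissa inside the column.
Fewer than $3\tau$ of its rows contain a beam that meets it. Therefore
\[|S_i|\leq4+\tau+12\tau\leq17\tau\leq34k/g.\]

\emph{Step 5: the number of parts.}
Fix a depth of the tree, and consider the parts at internal nodes of that depth.
A beam that meets a part without spanning its interval $I$ has an endpoint in $I$.
So each beam contributes to at most two loads, and the beams contribute at most $16k$ in all.

A wall lies in the interval $I$ of at most one node of this depth.
If it meets $\ell$ parts, it crosses the lower sides of $\ell-1$ of them.
Each such side was cut below a band that has a beam spanning $I$, since the cut was made at this node or at an ancestor.
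The wall enters that band from below and is not solid in the row of the beam.
Hence the band contains a special row of the wall.
There are at most four special rows, so $\ell\leq5$.

The loads thus sum to at most $21k\leq21g\tau$.
At most $21g$ parts are not final, and at most $42g$ boxes are processed at the next depth.
A marked row of such a box was either marked in the parent part or contains a beam counted in the load of the parent part.
So these boxes have at most $42g\cdot2\tau+2\cdot16k\leq116g\tau$ marked rows in all, and they yield at most $42g+116g$ parts.
The root yields at most $g+1$ parts.
Summing over the depths gives $r=\cO(g\log g)$, which proves (c).
The parts and the sets $S_i$ are computed in time $k(gL)^{\cO(1)}$ by testing every wall and beam against every box.
\end{proof}

\subsection{Proof of Theorem \ref{contract}}
\begin{proof}
The recursion is finite by Proposition \ref{split}(c) and (d), and corner instances are covered by Proposition \ref{corner}.
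By induction, assume that the recursive calls return optimal compressed plans $\cP_i$.
Consider a round that starts with a compressed plan $\cP$ of value $V$ and ends with $\cP'=\bigcup_i\cP_i$. Write $W^*=W(\mu|_B,\nu)$.

The bounding rectangle of a piece of $\cP_i$ lies in the interior of $B_i$.
The piece avoids $S_i$, so it avoids $S$ by Proposition \ref{split}(b).
Hence $\cP'$ is a compressed plan.

Let $(\xi_j,c_j)$ be the pieces of $\cP$ after line \ref{cutline}. The cut does not change the value.
Put $C_j=\int d(\cdot,c_j)\dd(\xi_j-\widetilde\xi_j)$ and $C=\sum_jC_j$.
For a $1$-Lipschitz function $\psi$, let $h_j$ be the slack of the $j$th piece. Since $|\xi_j|=|\widetilde\xi_j|$,
\begin{equation}\label{identity}
C_j+\int\psi\dd\widetilde\xi_j=\int\psi\dd\xi_j+\int h_j\dd(\xi_j-\widetilde\xi_j).
\end{equation}

We first bound the value of $\cP'$ by the anchor problem.
Fix $i$, and let $\psi$ be an $S_i$-envelope that is optimal in (\ref{dual}) for $(\mu|_{B_i},\nu_i)$.
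The pieces $\xi_j$ inside $B_i$ avoid $S$, and so they avoid $S_i$ by Proposition \ref{split}(b).
By the upper bound in Proposition \ref{anchor}, the last term of (\ref{identity}) is nonnegative for these pieces. Summing over them gives
\[W(\mu|_{B_i},\nu_i)\leq\sum_{j:\,\xi_j\text{ in }B_i}C_j+\int\psi\dd(\widetilde\mu|_{B_i}-\nu_i)\leq\sum_{j:\,\xi_j\text{ in }B_i}C_j+W(\widetilde\mu|_{B_i},\nu_i).\]
The triangle inequality, the subadditivity of $W$, the optimality of the $\cP_i$ and Proposition \ref{split}(a) now give
\begin{equation}\label{newval}
\val(\cP',\nu)\leq\sum_iW(\mu|_{B_i},\nu_i)+W\Big(\sum_i\nu_i,\nu\Big)\leq C+W(\widetilde\mu,\nu).
\end{equation}

Next, let $\psi$ be an $S$-envelope that is optimal for $(\widetilde\mu,\nu)$. Put
\[F=\int\psi\dd(\mu|_B-\nu)\leq W^*,\qquad H=\sum_j\int h_j\dd\xi_j.\]
By (\ref{identity}) and the lower bound in Proposition \ref{anchor},
\[C+W(\widetilde\mu,\nu)=F+H-\sum_j\int h_j\dd\widetilde\xi_j\leq F+(1-\gamma)H.\]
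On the other hand, applying (\ref{dual}) to the last term in the definition of $V$ gives
\[V\geq\sum_j\int\big(d(p,c_j)+\psi(c_j)\big)\dd\xi_j(p)-\int\psi\dd\nu=F+H.\]
Combining these two bounds with (\ref{newval}), we obtain
\[\val(\cP',\nu)\leq\gamma F+(1-\gamma)V\leq\gamma W^*+(1-\gamma)V,\]
which is the claimed contraction.

The initial plan has value at most $2\mu(B)\diam B$.
After the prescribed number of rounds, the gap is at most $1/2$. It is a nonnegative integer, so it is zero.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
For a list $x$ of even length, let $\spr(x)$ be the sum of its larger half minus the sum of its smaller half.

\emph{Step 1: from triangles to vectors.}
Let $N=4q$. Let $E$ be the $q\times q$ matrix with zeros on the diagonal and $M$ elsewhere.
For $I,J\leq q$, define vectors of length $N$ by
\[u_I=(A_{I1},\dots,A_{Iq},\,C_{I1},\dots,C_{Iq},\,M,\,0,\dots,0),\qquad v_J=(A'_{1J},\dots,A'_{qJ},\,E_{1J},\dots,E_{qJ},\,M,\,0,\dots,0).\]
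The smallest of the first $2q+1$ entries of $u_I+v_J$ is
\[\theta_{IJ}=\min\Big\{C_{IJ},~\min_k(A_{Ik}+A'_{kJ})\Big\}.\]
The smaller half of $u_I+v_J$ consists of this entry and the last $2q-1$ zeros, so
\[\spr(u_I+v_J)=\sum_k(u_{Ik}+v_{Jk})-2\theta_{IJ}.\]
A negative triangle exists exactly when $\sum_{I,J}\theta_{IJ}<\sum_{I,J}C_{IJ}$.
Repeat each vector four times, so that $I$ and $J$ range over $1,\dots,N$.
It suffices to compute $\sum_{I,J\leq N}\spr(u_I+v_J)$.

\emph{Step 2: the sample.}
Put $n=8N^2=128q^2$, $K=5M$, $H=2NK$ and $G=20n^2H$.
For each $(I,J)\in\{1,\dots,2N\}^2$, create two observations with the following offsets from the point $(IG,JG)$:
\[\begin{cases}
(H,3H)\text{ and }(-H,-3H)&\text{if }I,J\leq N,\\
(kK+u_{Ik},\,0)\text{ twice}&\text{if }I\leq N,~J=N+k,~k\geq1,\\
(0,\,-kK+v_{Jk})\text{ twice}&\text{if }I=N+k,~k\geq1,~J\leq N,\\
(0,0)\text{ twice}&\text{if }I,J>N.
\end{cases}\]
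Let $Y_I$ be the list of the $4N$ horizontal offsets with first index $I$, and $Z_J$ the list of the $4N$ vertical offsets with second index $J$.
For $I\leq N$, the list $Y_I$ contains each $kK+u_{Ik}$ twice, and each of $\pm H$ exactly $N$ times.
For $J\leq N$, the list $Z_J$ contains each $-kK+v_{Jk}$ twice, and each of $\pm3H$ exactly $N$ times.

In problem (\ref{stat}), the cluster around $(IG,JG)$ has the $16N^2=2n$ sources with offsets in $Y_I\times Z_J$, and two terminals of demand $n$ each.
All offsets lie in $[-H,H]\times[-3H,3H]$.
A plan that stays within the clusters costs at most $8Hn^2$, whereas one unit sent between clusters costs at least $G-6H>8Hn^2$.
An optimal integer plan therefore stays within the clusters, and $n^2T_n$ is the sum of their optimal costs.

\emph{Step 3: the cost of a cluster.}
If $I>N$ or $J>N$, the two terminals have a common offset $(y^*,z^*)$, and the cost is
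\[4N\sum_{y\in Y_I}|y-y^*|+4N\sum_{z\in Z_J}|z-z^*|.\]
Sorting and prefix sums give all these costs in $\cO(N^2\log N)$ operations.

If $I,J\leq N$, the source with offset $(y,z)$ has distances $4H\pm(y+z)$ to the two terminals.
It is optimal to send the half with the smaller sums $y+z$ to the southwest terminal.
The cost is then $8Hn-\spr(Y_I+Z_J)$, where $Y_I+Z_J$ is the list of all $2n$ sums.

This list contains each entry of $u_I+v_J$ four times, and these entries lie in $[0,2M]$.
Every other sum either involves $\pm H$ or $\pm3H$, or equals $(k-k')K+u_{Ik}+v_{Jk'}$ with $k\neq k'$.
It has absolute value at least $3M$, and its sign does not depend on $u_I$ or $v_J$.
Exactly half of these other sums are positive. Consequently,
\[\spr(Y_I+Z_J)=4\spr(u_I+v_J)+\ell(u_I,v_J),\]
where $\ell$ is the total absolute value of the other sums.
The function $\ell$ is affine, with coefficients that do not depend on $I$ or $J$.
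Its coefficients, and then its sum over all $I,J\leq N$, take $\cO(N^2)$ operations.
Subtracting the known terms from $n^2T_n$ leaves $-4\sum_{I,J\leq N}\spr(u_I+v_J)$, as required.
\end{proof}
\end{document}
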